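# The Round Complexity of Interference Compensation: A Threshold at Unit Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of signaling are needed to maximize total utility in a wireless network of $M$ users with unknown cross gains. In a synchronous round, each user measures the interference it receives and the total price of the interference it causes, and broadcasts one message to all users. Measurements and messages have logarithmically many bits. If the relative risk aversion of every utility lies between 1 and a constant, we give a randomized algorithm that comes within $\varepsilon$ of the optimum in $O(\log^5(M\Lambda/\varepsilon))$ rounds, where $\Lambda$ bounds the dynamic range of the parameters. The gain matrix is otherwise arbitrary, and the result extends to any number of channels. In contrast, for every smooth increasing utility whose relative risk aversion falls below 1 somewhere, every protocol needs $\Omega(M/\log M)$ rounds in the worst case to reach accuracy $M^{-6}$. The same number is needed for logarithmic utilities if the price measurement is withheld.

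## I. Introduction

Signaling overhead limits the size of a wireless network whose interference can be managed. A network of $M$ transmitter-receiver pairs has $M(M-1)$ cross gains, and the optimal powers can depend on all of them. The gains can be measured and reported in $O(M)$ rounds, one transmitter at a time. The appeal of distributed power control is that it might take far fewer. This paper studies when it can, for the problem of maximizing a sum of utilities of the signal-to-interference plus noise ratios (SINRs).

Our starting point is the asynchronous distributed pricing (ADP) algorithm of Huang, Berry and Honig [1]. Each user announces one interference price and reacts to two numbers: the interference it receives and the total price it is charged. Under minor conditions, ADP converges to the optimum for "Type I" utilities, whose coefficient of relative risk aversion lies in $[1,2]$. No bound on the number of iterations is given. Nor does that analysis say whether the difficulty with coefficients below 1, which include the Shannon rate, belongs to the algorithm or to the problem.

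We show that the value 1 is a threshold for the problem itself. Fix a smooth, increasing, concave utility with bounded relative risk aversion, and consider networks with polynomial dynamic range, at inverse polynomial accuracy. If the coefficient is always at least 1, then $O(\log^5M)$ rounds of ADP-type measurements and short broadcasts suffice, with no prior knowledge of any cross gain. Otherwise $\Omega(M/\log M)$ rounds are needed, so measuring the whole gain matrix is nearly optimal. The upper bound is exponentially better than the worst case of ADP, which we show to be $\Omega(M)$ iterations even for a Type I utility.

Other distributed algorithms include gradient methods [2], [3], sequential pricing [4], and a method with quadratic local convergence [5]. To our knowledge, none has a round bound that is polylogarithmic in both $M$ and $1/\varepsilon$. Risk aversion at least 1 means concavity in the logarithm of the SINR, whose role in making power control convex is well known [2], [3], [6]. Sum-rate maximization is NP-hard [7]. Neither fact determines the signaling cost. Our lower bounds allow unlimited computation, and some of them apply to convex instances.

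The algorithm uses two existing tools. One is the box-constrained Newton method developed for matrix scaling [8], [9]. The other is the recovery of a graph Laplacian from few matrix-vector products, due to Jambulapati et al. [10]. Proposition 1 is a variant of their result, which we prove because we must count products and allow for measurement error. Laplacian systems can also be solved in few broadcast rounds when nodes know their incident edges [11]. Our contribution to the upper bound is (i) a convex potential, for all utilities in the class, whose coupling term has curvature comparable to the Laplacian of the compensation payments; (ii) the observation that ADP measurements multiply by this Laplacian; and (iii) an update that needs only short reports about the private utilities. Two of the lower bounds are reductions: one from set disjointness, in the manner of [13], and one from linear systems [12].

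The algorithm is synchronous, requires broadcasts heard by all users, and has large constants and substantial local computation. It establishes a scaling law and is not proposed as a replacement for ADP in small networks.

Sect. II gives the model and the algorithm for one channel, and Sect. III treats several channels. Lower bounds are in Sect. IV and conclusions in Sect. V.

## II. Single Channel Networks

There are $M\ge2$ users, and $h_{ij}$ is the fixed gain from transmitter $i$ to receiver $j$. We absorb the noise power and any spreading factor into the gains, so that

$$I_j(\boldsymbol p)=1+\sum_{i\ne j}h_{ij}p_i,\qquad \gamma_j(\boldsymbol p)=\frac{h_{jj}p_j}{I_j(\boldsymbol p)}.$$

The problem is

$$U^*=\max_{\boldsymbol p\in\mathcal P}U(\boldsymbol p),\qquad U(\boldsymbol p)=\sum_ju_j(\gamma_j(\boldsymbol p)), \tag{P1}$$

where $\mathcal P=\prod_j[P_j^{\min},P_j^{\max}]$. Each $u_j$ is twice continuously differentiable on $(0,\infty)$, with $u_j'>0$. Its *relative risk aversion* is $\alpha_j(\gamma)=-\gamma u_j''(\gamma)/u_j'(\gamma)$. The algorithm uses two assumptions.

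**A1) Dynamic range:** for a known $\Lambda\ge2$, all cross gains lie in $[0,\Lambda]$, and $h_{jj}$, $P_j^{\min}$, $P_j^{\max}$ and $u_j'(1)$ lie in $[1/\Lambda,\Lambda]$.

**A2) Risk aversion:** for a known constant $b$, we have $1\le\alpha_j(\gamma)\le b$ for all $j$ and $\gamma>0$.

Type I utilities correspond to $b=2$. A2 holds for $\log\gamma$ and for $\gamma^{1-a}/(1-a)$ with $a>1$. Another example is the $a$-fair utility of the Shannon rate $r=\log(1+\gamma)$, namely $r^{1-a}/(1-a)$, or $\log r$ when $a=1$. Here

$$\alpha(\gamma)=\frac{\gamma}{1+\gamma}\Big(1+\frac ar\Big).$$

Since $\gamma/(1+\gamma)\le r\le\gamma$, this lies in $[1,1+a]$ when $a\ge1$. When $a<1$, it is below 1 for small $\gamma$.

Initially user $j$ knows $u_j$ and $h_{jj}$. The power limits are public. A *round* with word length $w$ has three steps:

1. Each user $j$ chooses a pilot power $p_j\in[0,P_j^{\max}]$ and a price $\pi_j\in[0,1]$. (Larger prices are rescaled by a common factor.)
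2. It obtains $I_j(\boldsymbol p)$ and its total price $q_j(\boldsymbol\pi)=\sum_{i\ne j}h_{ji}\pi_i$, each with error at most $2^{-w}$.
3. It broadcasts $w$ bits to all users.

The errors are arbitrary, except that they cannot depend on future random choices. Local computation is not counted.

The two measurements are those used in an ADP iteration. In [1], $q_j$ is computed from announced prices and known outgoing gains. With reciprocal channels it can instead be measured, by letting each receiver send a beacon with power proportional to its price [3].

A protocol has *accuracy* $\varepsilon$ if the users output $\boldsymbol p\in\mathcal P$ with $U(\boldsymbol p)\ge U^*-\varepsilon$, with probability at least $5/6$.

In this section $0<\varepsilon\le1/6$, $\ell=\log(M\Lambda/\varepsilon)$, and constants may depend on $b$. A quantity is *moderate* if it is at most $e^{O(\ell)}$ in absolute value. An error is *negligible* if, for any prescribed constant $C$, some $w=O(\ell)$ makes it smaller than $e^{-C\ell}$. A moderate number can be broadcast with negligible error in $O(1)$ rounds.

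### A. A Convex Potential

The fictitious game of [1] splits each user into a power player and a price player. We make the same split, but give all players one convex cost. Let $y_j=\log p_j$, introduce a price variable $z_j$, and write $\xi=(\boldsymbol y,\boldsymbol z)$. Define

$$F(\xi)=\sum_jV_j(y_j-z_j)+\Phi(\xi),\qquad \Phi(\xi)=\sum_j\big(I_j(e^{\boldsymbol y})\,e^{-z_j}\big)^b,$$

on the convex set $\mathcal D=\{\xi:\ e^{\boldsymbol y}\in\mathcal P,\ \|\xi\|_\infty\le R\}$.

**Lemma 1:** Under A1 and A2, there are convex functions $V_j$, each known to user $j$, and a public $R=O(\ell)$ with $R\ge1$, such that $F$ is convex,

$$F(\boldsymbol y,\boldsymbol z)\ge-U(e^{\boldsymbol y}),\qquad\text{and}\qquad\min_{\mathcal D}F=-U^*.$$

Moreover, $V_j'$ is moderate on $[-2R-1,2R+1]$.

*Proof:* Let $\phi_j(s)=u_j(h_{jj}e^s)$. Then $\phi_j''/\phi_j'=1-\alpha_j\in[1-b,0]$. Hence

$$x_j(s)=s+\frac1b\log\frac{\phi_j'(s)}b$$

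has derivative in $[1/b,1]$ and is a bijection of $\mathbb R$. Set $V_j(x_j(s))=-\phi_j(s)-\phi_j'(s)/b$. Differentiating gives $V_j'(x_j(s))=-\phi_j'(s)$, so $V_j$ is convex. The convex function $x\mapsto V_j(x)+e^{b(x-s)}$ has derivative zero at $x_j(s)$, and therefore

$$\min_x\big[V_j(x)+e^{b(x-s)}\big]=-\phi_j(s).$$

Taking $s=y_j-\log I_j$ and $x=y_j-z_j$ shows that $\min_{\boldsymbol z}F=-U(e^{\boldsymbol y})$.

For feasible powers, $y_j$ and $s$ are $O(\ell)$. Also $|\log\phi_j'(s)|\le\log\Lambda+(b-1)|s+\log h_{jj}|$. Thus the minimizing $z_j$ is $O(\ell)$, which determines $R$. The same estimate bounds $V_j'$, since $x_j^{-1}$ is $b$-Lipschitz. Finally, $\Phi$ is convex because each $\log I_j(e^{\boldsymbol y})$ is convex. ∎

Associate with $\xi$ the prices

$$\pi_j=b\,I_j^{\,b-1}e^{-bz_j}. \tag{1}$$

At the minimizing $z_j$, this is $-\partial u_j/\partial I_j$, the ADP price. User $i$ pays user $j$ the compensation $p_ih_{ij}\pi_j$. Define the symmetric *payment Laplacian* $L(\xi)$ by its value in a direction $\delta=(\boldsymbol d,\boldsymbol c)$:

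$$\delta^TL(\xi)\delta=\sum_j\pi_jc_j^2+\sum_{i\ne j}p_ih_{ij}\pi_j(d_i-c_j)^2. \tag{2}$$

**Lemma 2:** Under A1 and A2:

(a) $L(\xi)\preceq\nabla^2\Phi(\xi)\preceq bL(\xi)$.

(b) If $\|\xi'-\xi\|_\infty\le1/(4b)$, then $\frac12L(\xi)\preceq L(\xi')\preceq2L(\xi)$.

(c) For public $\xi\in\mathcal D$ and public moderate $\delta$, the vectors $\nabla\Phi(\xi)$ and $L(\xi)\delta$ can be made public, with negligible error, in $O(1)$ rounds.

*Proof:* Let $\bar d_j$ and $\sigma_j^2$ be the mean and variance of a variable that equals $d_i$ with probability $h_{ij}p_i/I_j$ for $i\ne j$, and 0 with probability $1/I_j$. Then

$$\delta^T\nabla^2\Phi\,\delta=\sum_j\pi_jI_j\big[b(\bar d_j-c_j)^2+\sigma_j^2\big].$$

Expression (2) is the same sum with $b$ replaced by 1, which gives (a). In (b), the logarithm of each nonzero weight in (2) changes by at most $2b\|\xi'-\xi\|_\infty\le1/2$.

For (c), we have $\partial\Phi/\partial y_i=p_iq_i(\boldsymbol\pi)$ and $\partial\Phi/\partial z_j=-\pi_jI_j$. The two blocks of $L\delta$ have entries

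$$p_i\Big[d_iq_i(\boldsymbol\pi)-\sum_{j\ne i}h_{ij}\pi_jc_j\Big]\qquad\text{and}\qquad\pi_j\Big[c_jI_j-\sum_{i\ne j}h_{ij}p_id_i\Big].$$

Each sum is a price or interference measurement for a signed, moderate vector. Split that vector into its positive and negative parts, scale them into the allowed range, measure, and broadcast. ∎

### B. Probed Distributed Pricing (PDP) Algorithm

The users cannot report all the payments. They can, however, learn the quadratic form (2) to within a factor of two in every direction. Write $\mathbf I$ for the identity matrix.

**Proposition 1:** Assume A1 and A2. Let $\xi\in\mathcal D$, $\lambda>0$ and $B$ be public, with $\|B\|$ and $1/\lambda$ moderate, and suppose $\frac18B\preceq L(\xi)+\lambda\mathbf I\preceq B$. For any constant $C$, there is a procedure REFINE$(B)$ using $O(\ell^3)$ rounds with $w=O(\ell)$ that, with probability at least $1-e^{-C\ell}$, returns a public $B'$ with

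$$\tfrac12B'\preceq L(\xi)+\lambda\mathbf I\preceq B'. \tag{3}$$

The proof is in Appendix A.

The users must also describe their private functions $V_j$. Let $\lambda_0$ be a small power of $1/2$. At the current point put

$$v_j(t)=V_j(y_j-z_j+t)-V_j(y_j-z_j),$$

and let $\hat v_j$ be its piecewise linear interpolant at $0,\pm\lambda_0,\pm2\lambda_0,\pm4\lambda_0,\dots,\pm1$. The users minimize the model

$$Q(\delta)=\sum_j\hat v_j(d_j-c_j)+\nabla\Phi(\xi)^T\delta+b\,\delta^TB\delta. \tag{4}$$

Fig. 1 states the algorithm. All users perform the same computations on the same broadcast data, so they agree on $\xi$ and $B$.

> (1.) INITIALIZATION: Choose $\xi\in\mathcal D$. Let $\lambda$ be a moderate power of 2 known to exceed $\|L(\xi)\|$ and $\lambda_0$, and set $B=2\lambda\mathbf I$. Until $\lambda=\lambda_0$, halve $\lambda$ and replace $B$ by REFINE$(B)$.
>
> (2.) PRICE UPDATE: The users form the prices (1) and make $\nabla\Phi(\xi)$ public. Each user $j$ announces the slopes of $\hat v_j$.
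>
> (3.) POWER UPDATE: Replace $\xi$ by $\xi+\delta$, where $\delta$ minimizes (4) subject to $\xi+\delta\in\mathcal D$ and $\|\delta\|_\infty\le1/(4b)$.
>
> (4.) PROBING: Replace $B$ by REFINE$(2B)$ and return to step 2.
>
> Fig. 1. The PDP Algorithm.

### C. Convergence Analysis of PDP Algorithm

By Lemma 2, the model (4) is accurate on a box of constant size in decibels. The set $\mathcal D$ is only $O(\ell)$ such boxes wide. Each update therefore removes a fraction $\Omega(1/\ell)$ of the remaining gap, however ill-conditioned the network is.

**Theorem 1:** Under A1 and A2, there are choices of $\lambda_0$ and of a word length $w=O(\ell)$ for which, after $O(\ell^5)$ rounds, the PDP algorithm has feasible powers satisfying $U(\boldsymbol p)\ge U^*-\varepsilon$ with probability at least $1-\varepsilon$.

The proof is in Appendix B. Each user broadcasts $O(\ell^6)$ bits in total, although it may interfere with all the others.

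## III. Multi-channel Networks

Now let each user have $K$ orthogonal channels, with a utility for each channel and a total power limit:

$$\max\ \sum_{j,k}u_j^k(\gamma_j^k)\quad\text{subject to}\quad p_j^k\ge P_j^{\min},\quad\sum_kp_j^k\le P_j^{\max}. \tag{P2}$$

We assume the constraints are feasible. A round consists of the three steps of Sect. II on every channel in parallel, with pilot powers at most $P_j^{\max}/K$.

In [1], the supermodular analysis of P2 is limited to $K=2$. Larger $K$ is handled by a dual algorithm whose convergence proof assumes a separation of time scales. The PDP algorithm needs no change.

**Theorem 2:** Suppose A1 and A2 hold on every channel, let $0<\varepsilon\le1/6$, and put $\ell=\log(MK\Lambda/\varepsilon)$. With probability at least $1-\varepsilon$, the PDP algorithm comes within $\varepsilon$ of the optimum of P2 in $O(\ell^5)$ rounds, using words of $O(\ell)$ bits per channel.

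*Proof:* Regard each pair $(j,k)$ as a user in a single channel network of size $MK$, with zero gains between different channels. The proof of Theorem 1 uses only that the feasible log-powers form a public, compact, convex subset of $[-\log\Lambda,\log\Lambda]^{MK}$. This holds for P2, since $\sum_ke^{y_j^k}$ is convex. ∎

## IV. Lower Bounds

All results in this section concern one channel and large $M$. They apply to randomized protocols with unlimited computation. Constants may depend on a fixed utility.

### A. Risk Aversion Below One

**Theorem 3:** Let $u$ be twice continuously differentiable with $u'>0$, and suppose $\alpha(\gamma_0)<1$ for some $\gamma_0$. Any protocol with $w\ge\log M$ that has accuracy $M^{-6}$ on all networks with common utility $u$ and $\Lambda=M^8$ needs $\Omega(M/w)$ rounds. This holds even if every user knows all gains into its receiver and out of its transmitter.

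The proof is in Appendix C. Combining the two sides gives the threshold.

**Corollary 1:** Fix a concave, twice continuously differentiable utility with $u'>0$ and bounded relative risk aversion, common to all users. Let $\Lambda=1/\varepsilon=M^c$ for a constant $c\ge8$, and let $w=C\log M$ for a sufficiently large constant $C$. The worst-case number of rounds needed for P1 is

- $O(\log^5M)$ if $\alpha(\gamma)\ge1$ for all $\gamma$;
- between $\Omega(M/\log M)$ and $O(M)$ otherwise.

The $O(M)$ bound follows by measuring and broadcasting every gain with negligible error. For $a$-fair utilities of the Shannon rate, the threshold is exactly proportional fairness, $a=1$.

### B. The Role of the Remaining Assumptions

The next three results are proved in Appendix D. First, no exchange of interference reports can efficiently replace the price measurement.

**Proposition 2:** Suppose the users do not obtain $q_j$. There is a constant $c>0$ such that accuracy $cM$ requires $\Omega(M/w)$ rounds, even with $u_j(\gamma)=\log\gamma$ and $\Lambda=4$.

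Call a protocol *local* if each user uses only its own measurements, its incident gains, and messages from users with which it shares a nonzero cross gain. ADP and the gradient power updates of [2] are local.

**Proposition 3:** A local protocol needs $\Omega(M)$ rounds for accuracy $1/(50M)$, whatever the word length, even with the Type I utility $-1/\gamma$ and $\Lambda=200M^2$.

Finally, the bound $b$ cannot be dropped, and the difficulty below 1 persists when there is only one local optimum.

**Proposition 4:** In either case below, accuracy $M^{-33}$ with $\Lambda=M$ requires $\Omega(M^{1/8})$ rounds, whatever the word length.

(a) A2 holds with $b=M^{10}$ in place of a constant.

(b) All users have a fixed, three times continuously differentiable utility with $0<\alpha(\gamma_0)<1$ for some $\gamma_0$, and $U$ is promised to be strictly concave in $\log\boldsymbol p$ on the feasible set.

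## V. Conclusions

When relative risk aversion lies between 1 and a constant, polylogarithmically many rounds of interference and price measurements determine near-optimal powers in any network of polynomial dynamic range. When it falls below 1, high accuracy can require nearly as many rounds as measuring every gain. The Type I boundary of [1] is thus a property of the problem. We have not optimized the exponent 5 or the dependence on $b$. We have also assumed static gains, cooperative users and measurements accurate to logarithmically many bits. The pilot time needed under coarse, noisy measurements is not addressed here.

## APPENDIX

### A. Proof of Proposition 1

Let $n=2M$. By (2), $L+\lambda\mathbf I$ is a nonnegative combination of matrices $aa^T$, where $a$ ranges over the at most $n^2$ public vectors representing the linear forms $d_i-c_j$, $d_i$ and $c_j$. Put $v_a=B^{-1/2}a$ and

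$$X=B^{-1/2}(L+\lambda\mathbf I)B^{-1/2},\qquad\mathcal K=\Big\{Y=\sum_a\omega_av_av_a^T:\ \omega\ge0,\ Y\preceq\mathbf I\Big\}.$$

The set $\mathcal K$ is public and convex, contains $X$, and has diameter at most 1 in operator norm. Also $X\succeq\mathbf I/8$. By Lemma 2(c), a product with $X$ costs $O(1)$ rounds and has negligible error.

Let $m=\lceil\log_2n\rceil$ and $\eta=1/2560$. For symmetric $A$, write $\|A\|_{2m}=(\operatorname{tr}A^{2m})^{1/2m}$. We use two known facts.

- If $G$ is $n\times k$ with independent uniform entries $\pm k^{-1/2}$, then for any fixed $f$, we have $\big|\|G^Tf\|^2-\|f\|^2\big|\le\eta\|f\|^2$ except with probability $2e^{-k\eta^2/8}$ [14].
- $\|A+D\|_{2m}^2+\|A-D\|_{2m}^2\le2\|A\|_{2m}^2+2(2m-1)\|D\|_{2m}^2$ [15].

Bounding $\|A-D\|_{2m}^2$ below by its tangent at $A$, the second fact gives

$$\|A+D\|_{2m}^2\le\|A\|_{2m}^2+2\|A\|_{2m}^{2-2m}\operatorname{tr}(A^{2m-1}D)+4m\|D\|_{2m}^2, \tag{5}$$

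where the middle term is zero if $A=0$.

*The procedure.* Start with $X_1=0$. Given $X_1,\dots,X_t\in\mathcal K$, let $E=E_t=X-\frac1t\sum_{s\le t}X_s$. Then $\|E\|\le1$, and the users can multiply by $E$. They draw a fresh $G$ with $k=O(\ell)$ columns, each user broadcasting two rows. They compute an approximation $T$ to $E^{m-1}G$ and measure $XT$. They then choose any $X_{t+1}\in\mathcal K$ for which $X_{t+1}T$ agrees with this measurement within its known error bound. This is a semidefinite feasibility problem, and $X$ is a solution.

*One step.* Let $D=X-X_{t+1}$. Since $\|E\|\le1$, the errors of successive products add without amplification. Hence $DE^{m-1}G$ is negligible. As $\eta^{2m-1}=n^{-O(1)}$, we can ensure

$$\big|\operatorname{tr}(G^TE^mDE^{m-1}G)\big|\le\eta^{2m-1}. \tag{6}$$

Put $f_a=E^mv_a$ and $g_a=E^{m-1}v_a$. These vectors are fixed before $G$ is drawn, and $\|f_a\|\le\|g_a\|$. Applying the first fact to $f_a\pm g_a$ shows that, except with probability $4n^2e^{-k\eta^2/8}$,

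$$|f_a^TGG^Tg_a-f_a^Tg_a|\le\eta\|g_a\|^2\quad\text{for all }a. \tag{7}$$

Let $\omega,\omega'\ge0$ be weights for $X$ and $X_{t+1}$. The trace in (6) equals $\sum_a(\omega_a-\omega_a')f_a^TGG^Tg_a$. Since (7) holds term by term, it does not matter that $\omega'$ depends on $G$. With $e_t=\|E_t\|_{2m}$, we obtain

$$\begin{aligned}\operatorname{tr}(E^{2m-1}D)&\le\eta^{2m-1}+\eta\sum_a(\omega_a+\omega_a')\|g_a\|^2\\&=\eta^{2m-1}+\eta\operatorname{tr}\big(E^{2m-2}(X+X_{t+1})\big)\\&\le\eta^{2m-1}+4\eta\,e_t^{2m-2}.\end{aligned}$$

The last line uses $X+X_{t+1}\preceq2\mathbf I$, Hölder's inequality and $n^{1/m}\le2$.

Thus $e_t^{2-2m}\operatorname{tr}(E^{2m-1}D)\le5\eta$ if $e_t\ge\eta$. If $e_t<\eta$, the same bound follows from Hölder's inequality and $\|D\|_{2m}^2\le2$. Since $(t+1)E_{t+1}=tE_t+D$, inequality (5) gives

$$(t+1)^2e_{t+1}^2\le t^2e_t^2+10\eta t+8m.$$

*The output.* Summing yields $e_t^2\le5\eta+8m/t$. At $t=4096m$ we have $\|E_t\|\le e_t\le1/16$. The public average $\bar X=\frac1t\sum_sX_s$ then satisfies

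$$X\preceq\bar X+\mathbf I/16\preceq X+\mathbf I/8\preceq2X.$$

So $B'=B^{1/2}(\bar X+\mathbf I/16)B^{1/2}$ satisfies (3). The procedure uses $O(m^2k)=O(\ell^3)$ products. Taking $k$ to be a large multiple of $\ell$ gives the stated probability. ∎

### B. Proof of Theorem 1

Suppose every call to REFINE succeeds. Its hypothesis then holds at the next call. In step 1, halving $\lambda$ changes $L+\lambda\mathbf I$ by at most a factor of two. In step 4, Lemma 2(b) gives $\frac14B\preceq L(\xi)+\lambda_0\mathbf I\preceq2B$ at the new point. Hence, at each power update,

$$L\preceq B\preceq2(L+\lambda_0\mathbf I),\qquad L=L(\xi). \tag{8}$$

For $\|\delta\|_\infty\le1/(4b)$, Lemma 2 and Taylor's theorem give

$$\tfrac14\delta^TL\delta\le\Phi(\xi+\delta)-\Phi(\xi)-\nabla\Phi(\xi)^T\delta\le b\,\delta^TL\delta. \tag{9}$$

Let $\Gamma$ be the moderate bound on $|V_j'|$ from Lemma 1. For $|t|\le1/2$,

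$$v_j(t)\le\hat v_j(t)\le\tfrac12v_j(2t)+2\Gamma\lambda_0. \tag{10}$$

The first inequality is convexity. The second is immediate if $|t|<\lambda_0$. Otherwise there is an interpolation point $t'$ between $t$ and $2t$. Convexity and $v_j(0)=0$ then give $\hat v_j(t)\le(t/t')v_j(t')\le\frac12v_j(2t)$.

By (8)–(10), every allowed step satisfies $F(\xi+\delta)-F(\xi)\le Q(\delta)$. It remains to exhibit a step that makes $Q$ small.

Let $\xi^*$ minimize $F$ on $\mathcal D$, and put

$$\Delta=F(\xi)-F(\xi^*),\qquad\delta^*=\frac{\xi^*-\xi}{8bR},\qquad\tau=\frac1{8b}.$$

Both $\delta^*$ and $\tau\delta^*$ are allowed steps. Convexity gives $\frac12v_j(2\tau t)\le\tau v_j(t)$, and $2b\tau^2=\tau/4$. So (8)–(10) imply

$$Q(\tau\delta^*)\le\tau\big[F(\xi+\delta^*)-F(\xi)\big]+(2\Gamma+1)M\lambda_0.$$

By convexity of $F$, the first term is at most $-\beta\Delta$, where $\beta=1/(64b^2R)$.

Choose $\lambda_0$, with $1/\lambda_0$ moderate, so that the second term is at most $\beta\varepsilon/4$. The model formed from measured and rounded data differs negligibly from $Q$. It remains convex, because rounding preserves the order of the slopes. For a suitable $w=O(\ell)$, the new gap is therefore at most

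$$(1-\beta)\Delta+\beta\varepsilon/2.$$

The initial gap is moderate, since $\nabla F$ is moderate on $\mathcal D$. After $O(\ell/\beta)=O(\ell^2)$ updates, $\Delta\le\varepsilon$, and Lemma 1 gives $U(e^{\boldsymbol y})\ge U^*-\varepsilon$.

Initialization makes $O(\ell)$ calls to REFINE. Each update makes one call and announces $O(\ell)$ slopes per user. The total is $O(\ell^5)$ rounds. A union bound over the calls makes the failure probability at most $\varepsilon$. ∎

### C. Proof of Theorem 3

Here and in Appendix D, values of $M$ not of the stated form are handled by adding isolated users.

*Encoding a quadratic form.* Let $\phi(s)=u(\gamma_0e^s)$. Since $\alpha(\gamma_0)<1$, there is $\rho>0$ with $\phi''>0$ on $[-\rho,\rho]$. Take $M=2n$ users with power limits $[e^{-\rho},1]$, arranged in couples $\{(i,+),(i,-)\}$. Write $\bar a$ for the partner of user $a$.

Let $g=n^7$ and $\kappa=n^{-9/2}$, and let $J$ be symmetric with $|J_{ij}|\le1$. Direct gains are $\gamma_0g$, and cross gains within a couple are $g$. For $i\ne j$, the gain from $a=(i,\tau)$ to $a'=(j,\tau')$ is $g\kappa c_{aa'}$, where $c_{aa'}=1+\tau\tau'J_{ij}\ge0$. Set $c_{aa'}=0$ within a couple.

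Put $\psi(t)=\phi(t)+\phi(-t)$ and $t_i=y_{(i,+)}-y_{(i,-)}$. Taylor expansion gives, uniformly over feasible powers,

$$U=\sum_i\psi(t_i)-\kappa\sum_{a,a'}c_{aa'}p_a\tilde\pi_{a'}+O(n^{-6}),\qquad\tilde\pi_a=\frac{\phi'(y_a-y_{\bar a})}{p_{\bar a}}. \tag{11}$$

The remainder consists of $O(n^3\kappa^2)$ from second-order terms and $O(n/g)$ from noise.

Call a couple *polarized* if one member has power 1 and the other $e^{-\rho}$. In log-power, the $\ell_1$ distance to the nearer polarized state is $\rho-|t_i|$. Since $\psi$ is even and strictly convex,

$$\psi(\rho)-\psi(t_i)\ge c_0(\rho-|t_i|),\qquad c_0=\frac{\psi(\rho)-\psi(0)}{\rho}>0.$$

The second term in (11) has partial derivatives $O(\kappa n)=o(1)$. So the maximum of (11) without its remainder is attained with every couple polarized.

Let $\sigma_i=\pm1$ identify the member with power 1. Then $p_{(i,\tau)}=\bar p+\tau\sigma_i\Delta_p$ and $\tilde\pi_{(i,\tau)}=\bar\pi+\tau\sigma_i\Delta_\pi$, where $\bar p,\bar\pi$ are constants and

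$$2\Delta_p=1-e^{-\rho}>0,\qquad2\Delta_\pi=e^\rho\phi'(\rho)-\phi'(-\rho)>0.$$

Summing over $\tau,\tau'$ gives, for a number $U_0$ independent of $J$,

$$U^*=U_0-4\kappa\Delta_p\Delta_\pi\min_\sigma\sum_{i\ne j}J_{ij}\sigma_i\sigma_j+O(n^{-6}). \tag{12}$$

*Encoding disjointness.* Suppose Alice and Bob hold sets $A,B\subseteq\{1,\dots,m\}\times\{m+1,\dots,2m\}$. Deciding whether they intersect, with error at most $1/3$, requires $\Omega(m^2)$ bits of communication [16].

For signs $\sigma_0,\dots,\sigma_{2m}$, put $x_i=(1+\sigma_0\sigma_i)/2\in\{0,1\}$ and

$$E_A(\sigma)=\Big(\sum_{i=1}^mx_i-1\Big)^2+\Big(\sum_{j=m+1}^{2m}x_j-1\Big)^2+\sum_{\substack{1\le i\le m<j\le2m\\(i,j)\notin A}}x_ix_j.$$

With a second vector of signs $\sigma'$, let

$$E=E_A(\sigma)+E_B(\sigma')+\sum_{i=0}^{2m}\frac{1-\sigma_i\sigma_i'}2.$$

Its minimum is 0 if $A$ and $B$ intersect, and at least 1 otherwise.

There are $n=4m+2$ signs. Every nonconstant monomial of $E$ is a product of two signs, with coefficient at most $n$ in absolute value. So $E$ equals a constant plus $n$ times a form as in (12), with $|J_{ij}|\le1$. The constant depends only on $m$, $|A|$ and $|B|$. Given these, the two cases differ in $U^*$ by $\Omega(\kappa/n)=\Omega(n^{-11/2})$. Hence knowing $U^*$ within $O(n^{-6})$ decides disjointness.

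*Simulation.* Alice simulates the couples for $\sigma$, and Bob those for $\sigma'$. Gains between the halves do not depend on $A$ or $B$, so each player knows every gain incident to their users.

To simulate a round, they exchange the broadcasts, and also the pilot powers and prices rounded to $w+O(\log M)$ bits. This produces measurements with admissible errors and costs $O(Mw)$ bits. A final $O(M\log M)$ bits convey $|A|$, $|B|$ and the utility of the output within $M^{-6}$. A protocol with $T$ rounds therefore satisfies $O(TMw+M\log M)=\Omega(M^2)$. ∎

### D. Proofs of Propositions 2–4

*Proof of Proposition 2:* Take $M=3m$, unit direct gains and power limits $[1/4,1]$. Each user $i\le m$ has gain $g_i/m$ to each of the last $2m$ users, where $g_i\in\{1,4\}$. All other cross gains are zero.

Put $x_i=g_ip_i$ for $i\le m$, with mean $\bar x$. Compare any profile with the feasible one in which all $x_i=1$ and the last $2m$ users have full power. Its loss is at least

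$$\sum_{i\le m}\Big(\frac{x_i}{\bar x}-1-\log\frac{x_i}{\bar x}\Big)+m\log\frac{(1+\bar x)^2}{4\bar x}.$$

Every term is nonnegative. For a small constant $c$, a loss of at most $cM$ forces $\bar x$, and at least $9/10$ of the ratios $x_i/\bar x$, into $(2^{-1/2},2^{1/2})$. For those $i$, we have $g_i=1$ exactly when $p_i>1/2$. So one output is acceptable for at most $\sum_{k\le m/10}\binom mk\le2^{m/2}$ of the $2^m$ gain vectors.

In each round, all measurements that depend on the gains equal one number in $[1,5]$. Round it to a multiple of $2^{-w}$. For fixed random choices, $T$ rounds then yield at most $2^{(w+3)T}$ outputs. Averaging over gain vectors gives $(w+3)T\ge m/2-1$. ∎

*Proof of Proposition 3:* Take users $0,\dots,2m$ with power limits $[1/2,1]$, and let $h=100M^2$. All direct gains equal $h$. The nonzero cross gains are $h_{01}=gh$, with $g\in\{1,2\}$, and $h_{j-1,j}=h$ for $j\ge2$. Up to a noise term in $[0,1/(50M)]$,

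$$-U=g\frac{p_0}{p_1}+\sum_{j=2}^{2m}\frac{p_{j-1}}{p_j}.$$

Write $p_m=e^t\sqrt{g/2}$. The arithmetic-geometric mean inequality, applied to the first $m$ and last $m$ terms, bounds this sum below by

$$2m(g/2)^{1/(2m)}\cosh(t/m).$$

The bound at $t=0$ is attained by $p_0=1/2$ and $p_j=(g/2)^{1-j/(2m)}$ for $j\ge1$. If $|t|\ge\frac14\log2$, the excess is greater than $1/(50m)\ge1/(25M)$.

Accuracy $1/(50M)$ therefore requires $|t|<\frac14\log2$. This places $p_m$ in disjoint intervals for $g=1$ and $g=2$. In a local protocol, dependence on $g$ travels at most two users per round, so reaching user $m$ takes $\Omega(M)$ rounds. ∎

*Proof of Proposition 4:* We use the following case of [12, Theorem 2.8]. Suppose a randomized algorithm, for every symmetric $n\times n$ matrix $A_0$ of condition number at most $n^{1/8}$ and every $c_0$, finds $x$ with $\|A_0x-c_0\|\le\|c_0\|/n$ with probability at least $5/6$. Then it needs $\Omega(n^{1/8})$ products with $A_0$.

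One product lets us rescale the singular values of $A_0$ into $[n^{-1/4},1]$. Scale $c_0$ to norm $n^{-1/4}$, and put $A=A_0^2$ and $c=A_0c_0$. It follows that $\Omega(n^{1/8})$ products with $A$ are needed to find $x^*=A^{-1}c$ within $n^{-2}$, where

$$\mathbf I/n\preceq A\preceq\mathbf I,\qquad\|x^*\|\le1.$$

Each network below has $O(n)$ users. Its construction, and each round, can be simulated with $O(1)$ products with $A$. It suffices to recover $x^*$ from an accurate output.

(a) Let $\rho=n^{-5}$. Two groups of $n$ users have powers $\boldsymbol p',\boldsymbol p''\in[1/2,2]^n$, utility $\log\gamma$, unit direct gains and no incoming interference. Another $2n$ users $(j,\pm)$ have power fixed at 1, direct gain $1+2n\pm2\rho c_j$, and utility $-\rho^2\gamma^{-1/\rho^2}$, whose risk aversion is $1+n^{10}$. User $(j,\pm)$ receives gain $1\pm A_{ji}$ from the $i$th user of the first group, gain $1\mp A_{ji}$ from the $i$th user of the second, and no other interference.

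The profile $\boldsymbol p'=\mathbf1+\rho x^*$, $\boldsymbol p''=\mathbf1-\rho x^*$ gives every $(j,\pm)$ an SINR of 1, so $U^*\ge-3n\rho^2$. An accurate output has $U\ge-4n\rho^2$. Since $\log p\le p-1$, it satisfies

$$S:=\sum_i(p_i'+p_i''-2)\ge-4n\rho^2.$$

Each $(j,\pm)$ must also have $\rho^2\gamma^{-1/\rho^2}\le2n$, so $1/\gamma\le1+O(\rho^2\log n)$. That is,

$$S\pm\big(A(\boldsymbol p'-\boldsymbol p'')-2\rho c\big)_j\le O(n\rho^2\log n).$$

Hence $(\boldsymbol p'-\boldsymbol p'')/(2\rho)$ is within $O(n^{5/2}\rho\log n)=o(n^{-2})$ of $x^*$.

(b) Let $\phi(s)=u(\gamma_0e^s)$ and $\alpha_0=\alpha(\gamma_0)$. Write $\phi_1=\phi'(0)$ and $\phi_2=\phi''(0)=(1-\alpha_0)\phi_1>0$. Put $\kappa=n^{-6}$, $\kappa'=2\phi_2\kappa$, $\rho=n^{-10}$, and

$$Z=\begin{pmatrix}\mathbf I&\mathbf I-A\\\mathbf I-A&\mathbf I\end{pmatrix}+\mathbf1\mathbf1^T,\qquad\tilde x=(x^*,-x^*),\qquad\tilde c=(c,-c).$$

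Then $Z\succeq\mathbf I/n$, its entries lie in $[0,2]$, its diagonal entries equal 2, and $Z\tilde x=\tilde c$.

Take $2n$ active users with $y_i\in[-\rho,\rho]$ and cross gains $\kappa Z_{ij}$. Attach to each a constant number $k>(2-\alpha_0)/\alpha_0$ of passive users. These have fixed power, cause no interference, and hear only that active user. Choose all direct gains so that every SINR is $\gamma_0$ at $\boldsymbol y=0$.

At $\boldsymbol y=0$, let $S_1$ and $S_2$ be the sum and the sum of squares of the shares that active user $i$ contributes to the interference plus noise of its passive users. Let $t_i=\sum_{j\ne i}\kappa Z_{ij}/I_j=O(n\kappa)$, summed over active users. All $I_j$ and $t_i$ are found with $O(1)$ products. Differentiation at $\boldsymbol y=0$ gives

$$\begin{aligned}\partial_iU&=\phi_1(1-t_i-S_1),\\\partial_i^2U&=\phi_2-\phi_1(t_i+S_1)+(\phi_1+\phi_2)S_2+O(n\kappa^2),\\\partial_i\partial_jU&=-\kappa'Z_{ij}+O(n\kappa^2)\qquad(i\ne j).\end{aligned}$$

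Choose the shares so that the first line equals $\kappa'\rho\tilde c_i$ and the main term of the second equals $-2\kappa'$. This requires $S_1=1+o(1)$ and $S_2=\alpha_0/(2-\alpha_0)+o(1)$. It is possible with shares bounded away from 1, because $S_2/S_1^2$ can take any value in $[1/k,1]$.

Across the feasible box, diagonal Hessian entries change by $O(\rho)$ and off-diagonal entries by $O(\kappa\rho)$. Thus $\|\nabla^2U+\kappa'Z\|=O(n^{-10})$ throughout. So $U$ is strongly concave with modulus $\Omega(n^{-7})$, and its gradient at the feasible point $\rho\tilde x$ has norm $O(n^{-20})$. Any output of accuracy $n^{-33}$ is therefore within $O(n^{-13})$ of $\rho\tilde x$. Dividing by $\rho$ recovers $x^*$ within $O(n^{-3})$. ∎

## References

[1] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

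[2] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[3] S. Stańczak, M. Wiczanowski, and H. Boche, "Distributed utility-based power control: Objectives and algorithms," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *IEEE ISIT*, 2009.

[5] M. Wiczanowski, S. Stańczak, and H. Boche, "Providing quadratic convergence of decentralized power control in wireless networks: The method of min-max functions," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[6] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, 2011.

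[7] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[8] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *IEEE FOCS*, 2017.

[9] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, "Much faster algorithms for matrix scaling," in *IEEE FOCS*, 2017.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[11] S. Forster and T. de Vos, "The Laplacian paradigm in the broadcast congested clique," in *ACM PODC*, 2022.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz, "Hardness of distributed optimization," in *ACM PODC*, 2019.

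[14] D. Achlioptas, "Database-friendly random projections: Johnson-Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, no. 4, 2003.

[15] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[16] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, no. 4, 1992.
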